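# Globally Convergent Direct Method for Optimal Control Problems with Equilibrium Constraints Using Gap Constraints on a Moving Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods for optimal control problems with equilibrium constraints (OCPEC) pass a relaxed time-stepping discretization to a local optimizer. When the vector field is discontinuous, the result need not approach a stationary point of the continuous-time problem. We first show that the primal-gap and D-gap relaxations do not remove this defect: on a fixed grid, their spurious local minimizers can become dense, however the step size and the relaxation parameter are coupled. We then keep the same constraints, make the step sizes penalized variables, and reset the grid between continuation steps. For differential variational inequalities over a polytope with a symmetric positive definite coupling matrix, we prove that, from any initial guess, every accumulation point is a Pontryagin extremal with constant Hamiltonian. The method detects no switches, nothing is assumed about the switching pattern, and the relaxation parameter may vanish arbitrarily fast. We also prove that the limiting costates give the true first variation of the cost almost everywhere along every Lipschitz curve of controls and initial states. In particular, the computed sensitivities converge to the true gradient for almost every initial state.

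## I. Introduction

### A. Background, motivation and related works

Differential variational inequalities (DVIs) [2] model dry friction, relays and unilateral constraints. Stewart and Anitescu [3] showed that differentiating a time-stepping scheme for a discontinuous system produces errors that do not vanish with the step size. The discretized problem then has local minimizers with no continuous-time counterpart [4]. Two remedies are in common use.

The first is to smooth the system and take the step much smaller than the smoothing parameter. This yields correct gradients under conditions on how the trajectory meets the discontinuity [3]; see [5] for continuous-time smoothing. Following this principle, Lin and Ohtsuka [1] relax the variational inequality (VI) by one gap constraint per stage and track the Karush–Kuhn–Tucker (KKT) points with a Newton flow. Their analysis is local and concerns a fixed grid, and they leave global convergence open.

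The second is to free the step sizes and add cross-complementarity constraints that force every switch onto a grid point [6], [7]. The sensitivity theorem of [7] concerns a given trajectory with finitely many switches, strict complementarity, and one active-set change at a time. An optimizer is not guaranteed to approach such a trajectory.

Other results establish stationarity for a fixed finite-dimensional problem, either for moving finite elements [8] or for gap reformulations of bilevel programs [9]. Maximum principles for related systems, such as [10], [11], are derived by approximating a known minimizer. To our knowledge, the following questions remain open:

- Can a direct method that only finds KKT points be made to converge, from any initial guess, to extremals of the continuous-time problem?
- Can its sensitivities be correct without resolving a smoothing layer, detecting switches, or restricting the switching pattern?

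### B. Contribution and outline

We answer both questions affirmatively for the systems of Assumption 1.

- On a fixed grid, the gap relaxations of [1] retain spurious minimizers for every coupling of step size and relaxation parameter (Theorem 1).
- With penalized free steps and grid resets, the same relaxations give a globally convergent method whose accumulation points are continuous-time extremals (Theorems 2 and 3). Sliding on intersections, grazing, simultaneous switches and infinitely many switches are all allowed.
- The limiting costates carry the true first-order information (Theorem 4 and Corollary 2).

Several ingredients have earlier sources. Free steps are used in [6], [7], and penalties on their nonuniformity appear as heuristics, together with cross-complementarity, in the software [12]. Stationarity in the steps is known to conserve energy in variational integrators [13]. Lemma 5 adapts constructions from the Skorokhod problem [14], [15], and Lemma 7 is a variant of the contingent theorem [18, Ch. IX]. Theorem 4(b) is modeled on conservative gradients [16], which were obtained for Lipschitz path-differentiable vector fields in [17].

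Section II states the problem, Section III introduces the discretization, and Section IV gives the method and its analysis. Section V works through an example. The longer proofs are in the Appendix.

## II. Preliminaries and problem formulation

### A. Notation and variational inequalities

We write $a\cdot b$ and $|a|$ for the Euclidean product and norm. For a closed convex set $S$, $\Pi_S$ is the projector and $\mathcal N_S$ is the normal cone. We put $\operatorname{dir}S=\operatorname{span}(S-S)$. Gradients of scalar functions are columns, and $\nabla F$ is the Jacobian of a vector function. Constants $C$ may change from line to line, but never depend on the grid or on the relaxation parameter.

For a polytope $K\subset\mathbb R^{n_\lambda}$, let $\sigma(\eta)=\min_{\omega\in K}\omega\cdot\eta$. The solution set $\mathrm{SOL}(K,\eta)$ of the VI is the face on which this minimum is attained. Thus $\eta\perp\operatorname{dir}\mathrm{SOL}(K,\eta)$, and $\mathrm{SOL}(K,\eta')\subset\mathrm{SOL}(K,\eta)$ for $\eta'$ near $\eta$. Moreover,

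$$(\lambda-\lambda')\cdot(\eta-\eta')\le0\quad\text{for }\lambda\in\mathrm{SOL}(K,\eta),\ \lambda'\in\mathrm{SOL}(K,\eta').\tag{1}$$

### B. Optimal control problem with equilibrium constraints

The continuous-time problem is

$$\begin{aligned}\min\quad&J=L_T(x(T))+\int_0^TL_S(x,u)\,dt\\ \text{s.t.}\quad&\dot x=f(x,u)+B(x)\lambda,\qquad\lambda\in\mathrm{SOL}(K,F(x)),\\&x(0)=x_0\in X_0,\qquad u(t)\in U.\end{aligned}\tag{2}$$

**Assumption 1.** The set $K$ is a nonempty polytope, and $X_0,U$ are nonempty, compact and convex. The data are $C^2$, $f$ is affine in $u$, and $L_S$ is strictly convex in $u$ on $U$. The maps $f$ and $B$ are bounded for $u\in U$. The matrix $W(x)=\nabla F(x)B(x)$ is symmetric positive definite.

**Remark 1.** Boxes $K$ describe relays, and friction with given normal forces in independent directions. For $K=\mathbb R_+^{n_\lambda}$, solutions satisfy $\lambda\cdot(\nabla Ff+W\lambda)=0$ almost everywhere (a.e.). This bounds $\lambda$ on bounded sets of states, so $K$ can be replaced there by a large box. Parameters can be treated as constant states. Boundedness of $f$ and $B$ serves only to keep all trajectories in one ball.

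A *process* is a triple $(x,u,\lambda)$ satisfying the constraints of (2) a.e., with $x$ Lipschitz and $u,\lambda$ measurable. Along a process, put

$$\eta(t)=F(x(t)),\qquad G(t)=\mathrm{SOL}(K,\eta(t)),\qquad\mathcal D(t)=\operatorname{dir}G(t).$$

**Lemma 1.** Each admissible pair $(x_0,u)\in\mathbb R^{n_x}\times L^1$ generates a unique process. The state, in the uniform norm, and the cost $J(x_0,u)$ are Lipschitz functions of this pair, and $\lambda\in L^2$ depends continuously on it.

*Proof.* See Appendix B. ∎

Let $H(x,u,\lambda,p)=L_S(x,u)+p\cdot(f(x,u)+B(x)\lambda)$.

**Definition 1.** A *costate* of a process is a function $p$ satisfying

$$p(t)=\nabla L_T(x(T))+\int_t^T\nabla_xH\,dr+\int_{[t,T]}\nabla F(x)^\top d\mu\tag{3}$$

for a finite vector measure $\mu$, such that the following hold with $q=B(x)^\top p$:

- **(C1)** Each $t$ has a neighborhood on which $\mu$ takes values in $\mathcal D(t)$.
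- **(C2)** For a.e. $t$, $q(t)$ is orthogonal to the direction space of the smallest face of $K$ containing $\lambda(t)$.
- **(C3)** For a.e. $t$, $u(t)$ minimizes $H(x(t),\cdot,\lambda(t),p(t))$ over $U$.
- **(C4)** $H(x,u,\lambda,p)$ equals a constant $E$ a.e.

The process is an *extremal* if it has a costate with $-p(0)\in\mathcal N_{X_0}(x_0)$.

At a transversal crossing of one surface, (C1) says that $p$ jumps along the normal, and (C4) fixes the size of the jump. These are the junction conditions of the hybrid maximum principle [23]. Definition 1 does not require a mode sequence.

## III. Proposed approach to discretizing the DVI

### A. Gap constraints on a fixed grid

Fix $c>0$ and $b>a>0$. We use the gap functions of [1] with quadratic kernel:

$$\varphi^c(\lambda,\eta)=\max_{\omega\in K}\Big\{\eta\cdot(\lambda-\omega)-\frac c2|\lambda-\omega|^2\Big\},\qquad\varphi^{ab}=\varphi^a-\varphi^b.$$

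Throughout, $(\varphi,\hat K)$ denotes either $(\varphi^c,K)$ or $(\varphi^{ab},\mathbb R^{n_\lambda})$. The VI is relaxed to

$$\lambda\in\hat K,\qquad\varphi(\lambda,\eta)\le s,\tag{4}$$

where $0<s\le1$. Exact solutions of the VI have $\varphi=0$. The key property of (4) is that its multipliers are secants of the graph of $\mathrm{SOL}(K,\cdot)$.

**Lemma 2.** If (4) holds, there are $\omega,\omega'\in K$ and $\zeta$ with

$$\omega\in\mathrm{SOL}(K,\zeta),\qquad|\omega-\lambda|+|\omega'-\lambda|+|\zeta-\eta|\le C\sqrt s,\tag{5}$$

and with the following property. If $\gamma\ge0$, $0\in q+\gamma\nabla_\lambda\varphi+\mathcal N_{\hat K}(\lambda)$ and $\nu=\gamma\nabla_\eta\varphi$, then

$$\omega'\in\mathrm{SOL}(K,\gamma\zeta+q),\qquad\nu=\gamma(\omega'-\omega).\tag{6}$$

If also $\gamma>0$ and $q=\nu=0$, then $\varphi(\lambda,\eta)=0$.

*Proof.* Put $\omega^c=\Pi_K(\lambda-\eta/c)$, $r_c=\lambda-\omega^c$ and $\eta^c=\eta-cr_c$. Then $\omega^c\in\mathrm{SOL}(K,\eta^c)$ and $\varphi^c=\eta^c\cdot r_c+\frac c2|r_c|^2$. By Danskin's theorem [19, Sec. 10.2], $\nabla_\lambda\varphi^c=\eta^c$ and $\nabla_\eta\varphi^c=r_c$.

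For the primal gap, take $(\omega,\omega',\zeta)=(\omega^c,\lambda,\eta^c)$. Since $\eta^c\cdot r_c\ge0$, we obtain (5), and (6) restates the hypothesis. If $\gamma>0$ and $\nu=0$, then $r_c=0$.

For the D-gap, take $(\omega,\omega',\zeta)=(\omega^a,\omega^b,\eta^a)$. Inserting $\omega^b$ in the maximum defining $\varphi^a$ gives $\varphi^{ab}\ge\frac{b-a}2|r_b|^2$. By (1), $(br_b-ar_a)\cdot(r_b-r_a)\le0$, so $|r_a|\le(1+b/a)|r_b|$. This proves (5). The hypothesis reads $\gamma\eta^a+q=\gamma\eta^b$, which gives (6). If $\gamma>0$ and $q=\nu=0$, then $ar_a=br_b$ and $r_a=r_b$, so both vanish. ∎

For all $v\in\mathrm{SOL}(K,\zeta)$ and $v'\in\mathrm{SOL}(K,\gamma\zeta+q)$, the definition of SOL gives

$$0\le\gamma\zeta\cdot(v'-v)\le-q\cdot(v'-v).\tag{7}$$

In particular, $q\cdot\nu\le0$.

**Example 1.** Take the dynamics of [3], with an added constant state:

$$\dot x=2+\lambda,\quad\dot y=0,\quad\lambda\in\mathrm{SOL}([-1,1],x),\quad x(0)=y(0)=\xi\in[-2,-1].$$

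Let $T=1$ and $J=x(1)-y(1)/6$. The speed drops from $3$ to $1$ at $x=0$, so $J=1+\xi/6$. The only stationary point is $\xi=-2$.

**Theorem 1.** Discretize Example 1 by the implicit Euler method with fixed step $\Delta t=1/N$, and relax the VI by (4). There is a constant $C$ such that, for all $N$ and $s$, every subinterval of $[-2,-1]$ of length $C(\Delta t+\sqrt s)$ contains the initial value of a local minimizer.

*Proof.* See Appendix A. ∎

Thus even $\Delta t\ll s$ does not help. The boundary of (4) contains segments on which $\eta$ is constant, so the optimizer sees a shifted discontinuity. This does not affect the numerical example of [1], whose vector field is continuous.

### B. Moving-grid reformulation

Let $\Delta t=T/N$. For step sizes $h_n>0$, define

$$R=\Delta t\sum_{n=1}^N\rho(h_n/\Delta t),\qquad\rho(r)=r^2-1-2\log r\ \ge\ (r-1)^2.$$

We propose the following problem in the variables $z=(x_0,(x_n,u_n,\lambda_n,h_n)_{n=1}^N)$:

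$$\begin{aligned}\mathcal P(N,s):\quad\min\quad&J_h+R,\qquad J_h=L_T(x_N)+\sum_nh_nL_S(x_n,u_n),\\ \text{s.t.}\quad&x_n=x_{n-1}+h_n\big(f(x_n,u_n)+B(x_n)\lambda_n\big),\\&\lambda_n\in\hat K,\quad\varphi(\lambda_n,F(x_n))\le s,\\&x_0\in X_0,\quad u_n\in U,\quad\textstyle\sum_nh_n=T.\end{aligned}$$

Its sublevel sets are compact. With $t_n=h_1+\dots+h_n$, we interpolate the states linearly and take all other variables constant on $(t_{n-1},t_n]$. Since $\sum h_n=T$,

$$\sum_nh_n^2\le\Delta t\,(T+R).\tag{8}$$

Let $p_n$, $h_n\gamma_n$ and $-E$ be the multipliers of the dynamics, the gap constraints and the horizon constraint. Put $H_n=H(x_n,u_n,\lambda_n,p_n)$, $q_n=B(x_n)^\top p_n$, $\nu_n=\gamma_n\nabla_\eta\varphi$ and $p_{N+1}=\nabla L_T(x_N)$. The KKT conditions are feasibility, $-p_1\in\mathcal N_{X_0}(x_0)$, and

$$p_n=p_{n+1}+h_n\big(\nabla_xH_n+\nabla F(x_n)^\top\nu_n\big),\tag{9a}$$

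$$0\in q_n+\gamma_n\nabla_\lambda\varphi+\mathcal N_{\hat K}(\lambda_n),\qquad\gamma_n\ge0,\qquad\gamma_n(\varphi-s)=0,\tag{9b}$$

$$u_n=\arg\min_{v\in U}H(x_n,v,\lambda_n,p_n),\tag{9c}$$

$$H_n+\rho'(h_n/\Delta t)=E.\tag{9d}$$

Only (9d) is absent on a fixed grid. Since $|r\rho'(r)|\le2(r-1)^2+4|r-1|$, it implies

$$\sum_nh_n|H_n-E|\le2R+4\sqrt{TR}.\tag{10}$$

### C. Consistency and constraint regularity

**Lemma 3.** Let $z$ be feasible, and let $u$ be an admissible control with mean $u_n$ on each $(t_{n-1},t_n)$. Put $\kappa=(\sqrt s+\Delta t(1+R))^{1/2}$. The state generated by $(x_0,u)$ is uniformly within $C\kappa$ of the discrete state, and $J_h\le J(x_0,u)+C\kappa$. If $u$ is the step function with values $u_n$, then $|J_h-J(x_0,u)|\le C\kappa$.

*Proof.* See Appendix B. ∎

**Lemma 4.** There is $\bar h>0$, independent of $N$ and $s$, such that the following hold at feasible points with $\max h_n\le\bar h$.

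1. All multipliers satisfying (9a) and (9b) obey $\max_n|p_n|+\sum_nh_n|\nu_n|\le C$.
2. If the point is a local minimizer, it is a KKT point.

*Proof.* See Appendix C. ∎

## IV. Dynamical system approach to solve OCPEC

### A. Continuation with grid resets

By (10), we need KKT points with $R\to0$. A single solve does not ensure this, because the optimizer may deform the grid substantially. However, it can afford such a deformation only by lowering the cost. Resetting the grid then removes the penalty and keeps the gain.

Choose parameters with

$$\sum_kN_k^{-1/2}<\infty,\qquad s_kN_k^2\to0.\tag{11}$$

**Algorithm 1.** Start from any admissible $(x_0^0,u^0)$. For $k=1,2,\dots$:

1. *Reset.* Average $u^{k-1}$ over the uniform grid with $N_k$ steps. Simulate the unrelaxed DVI from $x_0^{k-1}$ by the implicit Euler method. This gives a feasible point $\bar z^k$ of $\mathcal P(N_k,s_k)$ with $R=0$.
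2. *Descend.* Find any KKT point $z^k$ whose objective does not exceed that of $\bar z^k$. Let $(x_0^k,u^k)$ be its initial state and control.

The implicit steps exist by Kakutani's theorem. Since $J_h$ is uniformly bounded, $R\le C$ on the sublevel set in Step 2. By (8) and Lemma 4, every local minimizer in this compact set is an acceptable $z^k$ once $N_k$ exceeds a fixed threshold. We take all $N_k$ above that threshold.

### B. Convergence analysis

**Theorem 2.** Let $N_k\to\infty$ and $s_kN_k^2\to0$. Let $z^k$ be feasible for $\mathcal P(N_k,s_k)$, satisfy (9), and have $R(z^k)\to0$. Then there are a process $(x,u,\lambda)$ and a costate $p$ of it such that, along a subsequence,

$$x^k\to x\text{ uniformly},\qquad(u^k,\lambda^k,p^k)\to(u,\lambda,p)\text{ in }L^2,\qquad p_1^k\to p(0).$$

If the $z^k$ are KKT points, the process is an extremal.

*Proof.* See Appendix D. ∎

**Theorem 3 (global convergence).** Under Assumption 1 and (11), for any initial guess and any choices in Algorithm 1, the true costs $J^k=J(x_0^k,u^k)$ converge and $\sum_kR(z^k)<\infty$. The sequence $(x^k,u^k,\lambda^k)$ is relatively compact in $C^0\times L^2\times L^2$, and every accumulation point is an extremal of (2) with cost $\lim J^k$.

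*Proof.* We know that $R(z^k)\le C$. Lemma 3 at $z^k$, the descent condition, and Lemma 3 at $\bar z^k$ give

$$J^k+R(z^k)\le J_h(\bar z^k)+CN_k^{-1/2}\le J^{k-1}+CN_k^{-1/2}.\tag{12}$$

The errors are summable and $J$ is bounded. Hence $J^k$ converges and $\sum R(z^k)<\infty$. Apply Theorem 2 to an arbitrary subsequence, and use the continuity of $J$. ∎

**Remark 2.** Resets can replace refinement. If both steps are repeated with fixed $N$ and $s\le\Delta t^2$, summing (12) shows that one of the first $\lceil\sqrt N\rceil$ iterates has $R\le CN^{-1/2}$.

**Corollary 1.** Suppose that a process has strictly smaller cost than every other process whose state is uniformly close to its own. Then it is a limit of KKT points as in Theorem 2, and hence an extremal.

*Proof.* Let $x^*$ be its state, $J^*$ its cost, and $2r$ a radius of strict optimality. Minimize $\mathcal P(N_k,s_k)$ over points whose state is within $r$ of $x^*$. Comparison with the reset point built from this process gives $J_h+R\le J^*+o(1)$. Lemma 3 and local optimality give $J_h\ge J^*-o(1)$, so $R\to0$.

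Weak limits are processes, by Step 1 of Appendix D, and have cost at most $J^*$ by convexity. They therefore equal the given process. Thus the added constraint is eventually inactive, and Lemma 4 and Theorem 2 apply. ∎

### C. Correctness of the limiting sensitivities

A nonsmooth maximum principle can be too weak to exclude anything. The next theorem shows that Definition 1 determines the true first variation.

A process has a *finite mode sequence* if $\lambda(t)$ lies in the relative interior of $G(t)$ a.e., and $G$ is constant between the points of a finite partition of $[0,T]$. Its mode sequence lists the values of $G$ on these intervals and at the partition points, including $0$ and $T$.

**Theorem 4.**

(a) Let an extremal have a finite mode sequence. Consider processes with the same mode sequence whose initial states, controls (in $L^1$) and partition points differ from its own by $O(\varepsilon)$. Their costs satisfy $J^\varepsilon\ge J-o(\varepsilon)$.

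(b) Let $\theta\mapsto(x_0^\theta,u^\theta)$, $\theta\in[0,1]$, be any Lipschitz curve of admissible pairs in $\mathbb R^{n_x}\times L^1$, with no restriction on switching. For a.e. $\theta$, every costate $p$ of the corresponding process satisfies

$$\frac d{d\theta}J(x_0^\theta,u^\theta)=p(0)\cdot\frac{dx_0^\theta}{d\theta}.$$

*Proof.* See Appendix E. ∎

**Corollary 2.**

1. The cost is constant along every Lipschitz curve of extremals.
2. Let $U$ be a singleton and let $X_0$ have nonempty interior. For a.e. $x_0\in X_0$, every sequence as in Theorem 2 with $x_0^k\to x_0$ satisfies $p_1^k\to\nabla J(x_0)$.

In statement 2, conditions (9) are the KKT conditions for a prescribed initial state, and $p_1^k$ is the sensitivity reported by the solver.

*Proof.* The derivative of a curve in $X_0$ at an interior parameter value is orthogonal to the normal cone. This gives statement 1.

For statement 2, let $D(x_0)$ be the set of cluster points of $p_1^k$ over all such sequences. It is bounded by Lemma 4 and has closed graph by a diagonal argument. Hence the largest and smallest $i$-th coordinates of its elements are measurable in $x_0$. By Theorems 2 and 4(b), both equal $\partial_iJ$ at a.e. point with $D\ne\emptyset$ on each line parallel to the $i$-th axis. The theorems of Fubini and Rademacher complete the proof. ∎

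## V. Illustrative example

We return to Example 1. Write $p=(p_x,p_y)$ and let $t_*=-\xi/3$ be the switching time. By (3) and (C1), $p_y=-1/6$, $p_x=1$ after $t_*$, and $p_x$ equals a constant $\beta$ before $t_*$.

Conditions (C1)–(C3) leave $\beta$ free. The choice $\beta=1/6$ satisfies the condition at $t=0$ for every $\xi$. This agrees with Theorem 1, by which every $\xi$ is a limit of fixed-grid local minimizers.

Condition (C4) reads $3\beta=1$. It gives the true derivative $p(0)\cdot(1,1)=1/6$, so the only extremal is $\xi=-2$. By Theorem 3, Algorithm 1 converges to this point from every initial guess.

## VI. Conclusion

Penalized free steps restore the constancy of the Hamiltonian, and grid resets drive the penalty to zero. With gap constraints, this gives a direct method whose accumulation points are continuous-time extremals and whose sensitivities are correct almost everywhere.

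The guarantee is first order, so an extremal need not be a local minimizer. The analysis assumes exact KKT points and does not bound the cost of computing them. Curved sets $K$, nonsymmetric coupling, and state or terminal constraints remain open.

## Appendix

### A. Proof of Theorem 1

Put $\epsilon=\Delta t+\sqrt s$, which we may assume small. Here $r_\tau=\operatorname{median}(\lambda-1,\eta/\tau,\lambda+1)$. It is nondecreasing in $\lambda$ and $\eta$, and its sign does not depend on $\tau$. Since $\partial_\tau\varphi^\tau=-r_\tau^2/2$, condition (4) is equivalent to $|S|\le s$, where

$$S(\lambda,\eta)=\frac12\int r_\tau|r_\tau|\,d\tau.$$

The integral is over $[a,b]$ for the D-gap. For the primal gap it is over $[c,\infty)$, and is infinite when $\lambda\notin K$. The function $S$ is nondecreasing in both arguments, and $\{S\ge-s\}$ is closed.

The unrelaxed implicit step has $S=0$. Hence the least feasible successor of a state $\xi$ is

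$$\Phi(\xi)=\min\{x:\ S((x-\xi)/\Delta t-2,\,x)\ge-s\}.$$

Monotonicity gives $\Phi(\xi)\le\Phi(\xi+r)\le\Phi(\xi)+r$ for $r\ge0$. The optimal value for fixed $\xi$ is therefore the continuous function $V(\xi)=\Phi^N(\xi)-\xi/6$. Local minimizers of $V$ yield local minimizers of the discretized problem.

For $|\lambda|\le1/2$ and small $|\eta|$, we have $S=\beta\eta|\eta|$ with a constant $\beta>0$. Put $\vartheta=\sqrt{s/\beta}$. Then $\Phi\equiv-\vartheta$ on the interval

$$I_0=\big(-\vartheta-\tfrac52\Delta t,\ -\vartheta-\tfrac32\Delta t\big).$$

By (5), feasible speeds lie in $[1/2,4]$, and $|\lambda+\operatorname{sign}\eta|\le C\sqrt s$ when $|\eta|>C\sqrt s$. The remaining layer is crossed in time $O(\epsilon)$. Thus $\Phi^n(\xi)=x(n\Delta t;\xi)+O(\epsilon)$ and $V=J+O(\epsilon)$.

Consider an interval $[\xi_0,\xi_0+C\epsilon]\subset[-2,-1]$. Choose $n<N$ with $n\Delta t$ nearest to the exact switching time for $\xi_0+C_1\epsilon$. The exact flow has slope at least $1/3$ in $\xi$. For a large constant $C_1$, the points $\Phi^n(\xi_0)$ and $\Phi^n(\xi_0+2C_1\epsilon)$ therefore lie on opposite sides of $I_0$.

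By continuity, some $\xi'<\xi''$ in $[\xi_0,\xi_0+2C_1\epsilon]$ are both mapped into $I_0$, so $V(\xi'')<V(\xi')$. If $C$ is large relative to $C_1$, also $V(\xi'')<V(\xi_0+C\epsilon)$. The minimum of $V$ over $[\xi',\xi_0+C\epsilon]$ is then attained in the interior. ∎

### B. Proof of Lemmas 1 and 3

We use a state-dependent form of the usual passivity metric [22]:

$$M=\nabla F^\top W^{-1}\nabla F+Q^\top Q,\qquad Q=I-BW^{-1}\nabla F.$$

This matrix is $C^1$ and positive definite, and $MB=\nabla F^\top$.

*Lemma 1.* The dynamics form a bounded differential inclusion with compact convex values, measurable in $t$ and upper semicontinuous in $x$. Hence solutions exist [20, §7]. Since $B$ is injective, $\lambda$ is determined by $x$ and $u$.

For two processes, put $e=x'-x$. By (1),

$$e\cdot M(x)B(x)(\lambda'-\lambda)=(F(x')-F(x))\cdot(\lambda'-\lambda)+O(|e|^2)\le C|e|^2.$$

Thus $\frac d{dt}(e\cdot M(x)e)\le C|e|^2+C|e||u'-u|$. Gronwall's inequality gives uniqueness and the Lipschitz bounds.

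We have $\sigma(\eta(r))\le\lambda(t)\cdot\eta(r)$, with equality at $r=t$. Hence $\frac d{dt}\sigma(\eta)=\lambda\cdot\dot\eta$ a.e., and

$$\int_0^T\lambda\cdot(\nabla Ff+W\lambda)\,dt=\sigma(\eta(T))-\sigma(\eta(0)).\tag{13}$$

If the pairs $(x_0,u)$ converge, then $\lambda=W^{-1}(\dot\eta-\nabla Ff)$ converges weakly. By (13), $\int\lambda\cdot W\lambda$ converges to its value at the limit. The convergence is therefore strong.

*Lemma 3.* Let $e$ be the discrete state minus the exact state. Repeating the calculation with (5) gives, on $(t_{n-1},t_n)$,

$$\frac d{dt}(e\cdot M(x)e)\le C(|e|^2+h_n+\sqrt s)+g(t)\cdot(u_n-u),\qquad g=2(\nabla_uf)^\top M(x)e.$$

The function $g$ is uniformly Lipschitz, and $u_n-u$ has mean zero on the cell. The last term therefore integrates to $O(h_n^2)$ over a whole cell. Over $(t_{n-1},t)$ it integrates to at most $Ch_n(|e(t)|+h_n)$. Young's inequality, Gronwall's inequality and (8) give

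$$|e|^2\le C\Big(\sqrt s+\sum_nh_n^2\Big)\le C\kappa^2.$$

The cost estimates follow, using Jensen's inequality when $u$ is not the step function. ∎

### C. Proof of Lemma 4

The bound on $\sum h_n|\nu_n|$ uses a norm adapted to the polytope.

**Lemma 5.** Let $\mathcal A$ be a finite set of unit vectors in a $d$-dimensional Euclidean space. There is a norm $V$ such that $V(q-\nu)\ge V(q)+|\nu|$ whenever $\nu=\sum_{e\in\mathcal A}\beta_ee$ with $\beta_e(e\cdot q)\le0$ for every $e$.

*Proof.* We may assume $\mathcal A\neq\emptyset$. Let $\mathcal S$ consist of the spans of all subsets of $\mathcal A$, including $\{0\}$. Let $d_0$ be the least positive distance from an element of $\mathcal A$ to an element of $\mathcal S$. Define $\ell_0=0$ and $d_0\sqrt{\ell_{j+1}-\ell_j}=\sqrt{\ell_j}+1$. Let $V$ be the support function of the symmetric convex body

$$Z=\{z:\ |\Pi_{S^\perp}z|^2+\ell_{\dim S}\le\ell_d+1\ \text{ for all }S\in\mathcal S\}.$$

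We claim that

$$z\in\partial V(q),\ e\in\mathcal A,\ e\cdot q\ne0\quad\Longrightarrow\quad\operatorname{sign}(e\cdot q)\,e\cdot z\ge1.\tag{14}$$

Such a $z$ maximizes $q\cdot z$ over $Z$, and $0$ is a Slater point. Hence $q$ is a nonnegative combination of the vectors $\Pi_{S^\perp}z$ with $S$ active. Choose an active $S$, of dimension $j$, for which $e\cdot\Pi_{S^\perp}z$ has the sign of $e\cdot q$. Then $e\notin S$.

The constraint for $\{0\}$ gives $|\Pi_Sz|^2\le\ell_j$. The constraint for $S+\mathbb Re$ gives

$$\frac{(e\cdot\Pi_{S^\perp}z)^2}{\operatorname{dist}(e,S)^2}\ge\ell_{j+1}-\ell_j.$$

So $|e\cdot\Pi_{S^\perp}z|\ge\sqrt{\ell_j}+1\ge|e\cdot\Pi_Sz|+1$, which proves (14).

Let $S_0$ be spanned by the $e\in\mathcal A$ orthogonal to $q$. Fix $w\in S_0$ and $0<\alpha<1$, and let $w'$ minimize $V(q+w')+\alpha|w-w'|$ over $S_0$. Some $z\in\partial V(q+w')$ has $|\Pi_{S_0}z|\le\alpha$. By (14), $w'$ is orthogonal to all generators of $S_0$, so $w'=0$. Letting $\alpha\to1$ gives $V(q+w)\ge V(q)+|w|$ on $S_0$.

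Taking directional derivatives, for each $w\in S_0$ there is $z\in\partial V(q)$ with $z\cdot w\ge|w|$. Use $w=-\sum_{e\perp q}\beta_ee$. Then (14) gives

$$V(q-\nu)-V(q)\ge-z\cdot\nu\ge|w|+\sum_{e\cdot q\ne0}|\beta_e|\ge|\nu|.\qquad∎$$

*Statement 1 of Lemma 4.* Put $x_{N+1}=x_N$, $h_{N+1}=0$ and $\|p\|_n^2=p\cdot M(x_n)^{-1}p$. Take the product of (9a) with $M(x_n)^{-1}p_n$. The multiplier term becomes $h_nq_n\cdot\nu_n\le0$, so

$$\|p_n\|_n\le(1+Ch_{n+1})\|p_{n+1}\|_{n+1}+Ch_n(1+\|p_n\|_n).\tag{15}$$

For small $\bar h$, the discrete Gronwall inequality bounds $p_n$. Multiplying (9a) by $B(x_n)^\top$ then gives

$$q_{n+1}=q_n-h_nW(x_n)\nu_n+O(h_n+h_{n+1}).$$

Expand $\omega$ and $\omega'$ in (6) in the vertices of their solution faces. By (7), $\nu_n$ is a nonnegative combination of vertex differences $v'-v$ with $q_n\cdot(v'-v)\le0$.

For a fixed $\bar x$, apply Lemma 5 with the inner product given by $W(\bar x)^{-1}$ and the normalized vectors $W(\bar x)(v'-v)$, over all pairs of distinct vertices. After scaling $V$, we get $V(q-W(\bar x)\nu)\ge V(q)+2|\nu|$ for every pair $(q,\nu)$ of the form just described. Hence $V(q-W(x)\nu)\ge V(q)+|\nu|$ for $x$ near $\bar x$.

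Finitely many such neighborhoods cover the ball containing all states. The trajectories are uniformly Lipschitz, so the stages split into a bounded number of consecutive groups, each served by one norm. Within a group,

$$h_n|\nu_n|\le V(q_{n+1})-V(q_n)+C(h_n+h_{n+1}).$$

Summation proves the bound.

*Statement 2.* A local minimizer satisfies the Fritz John conditions, with $X_0,U,\hat K$ treated as abstract convex constraints. Suppose that the cost multiplier vanishes. Then $p_{N+1}=0$ and (15) holds without its inhomogeneous term, so every $p_n$ vanishes. Consequently $E=0$ and $q_n=0$. Also $\nu_n=0$, because $\nabla F^\top$ is injective. If $\gamma_n>0$, Lemma 2 gives $\varphi=0<s$, contradicting complementarity. All multipliers thus vanish, which is impossible. ∎

### D. Proof of Theorem 2

We pass to subsequences without relabeling. By (8), $\sum h_n^2\to0$.

*Step 1: the limit process.* By compactness, $x^k\to x$ uniformly and $(u^k,\lambda^k)\rightharpoonup(u,\lambda)$ in $L^2$. The dynamics are affine in $(u,\lambda)$ and pass to the limit. With $\eta_n=F(x_n)$, (5) gives

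$$\operatorname{dist}(\lambda_n,K)\le C\sqrt s,\qquad\lambda_n\cdot\eta_n\le\sigma(\eta_n)+C\sqrt s.$$

Hence $\lambda\in K$ and $\lambda\cdot\eta\le\sigma(\eta)$ a.e., so the limit is a process.

*Step 2: strong convergence.* By Lemma 4, the $p^k$ have uniformly bounded variation. By Helly's theorem they converge pointwise. The minimizer in (9c) does not depend on $\lambda_n$, and is continuous in $(x_n,p_n)$ by strict convexity. Thus $u^k\to u$ a.e. and in $L^2$.

The inequalities of Step 1 give

$$\lambda_n\cdot(\eta_n-\eta_{n-1})\le\sigma(\eta_n)-\sigma(\eta_{n-1})+C\sqrt s.$$

Summing, with the coefficients evaluated at stage $n$,

$$\sum_nh_n\lambda_n\cdot(\nabla Ff+W\lambda_n)\le\sigma(\eta_N)-\sigma(\eta_0)+C\Big(N\sqrt s+\sum_nh_n^2\Big).$$

The last term tends to zero. Comparison with (13) gives

$$\limsup_k\int\lambda^k\cdot W(x)\lambda^k\le\int\lambda\cdot W(x)\lambda.$$

Hence $\lambda^k\to\lambda$ in $L^2$, and a.e. along a subsequence.

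*Step 3: (3), (C3) and (C4).* By Lemma 4, the measures $\mu^k$ with mass $h_n\nu_n$ at $t_n$ converge weakly* to some $\mu$. We may assume that $|\mu^k|$ converges too. Sum (9a) over $t_n\ge t$. We can pass to the limit at $t=0$ and at every $t$ that is not an atom of $\lim|\mu^k|$. This gives (3), after changing $\lim p^k$ on a countable subset of $(0,T]$.

Condition (C3) follows from (9c). By (10), the constants $E^k$ are bounded, and (C4) holds for a limit $E$. The condition on $p_1^k$, when imposed, passes to the limit because $\mathcal N_{X_0}$ has closed graph.

*Step 4: (C1).* Fix $t$. For $\zeta$ near $\eta(t)$, the numbers $\zeta\cdot v-\sigma(\zeta)$ are bounded away from zero over the vertices $v\notin G(t)$. For $t_n$ near $t$ and large $k$, the points of Lemma 2 therefore satisfy $\omega\in G(t)$ and $\operatorname{dist}(\omega',G(t))\le C\zeta\cdot(\omega'-\omega)$, with $C$ depending on $t$. By (5)–(7),

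$$\operatorname{dist}(\nu_n,\mathcal D(t))\le C\gamma_n\zeta\cdot(\omega'-\omega)\le C|q_n||\omega'-\omega|\le C\sqrt s.$$

This proves (C1).

*Step 5: (C2).* Take $t$ at which $\lambda^k(t)\to\lambda(t)$ and $p^k(t)\to p(t)$. Let $\Gamma$ be the smallest face containing $\lambda(t)$. Every face that comes sufficiently close to $\lambda(t)$ contains $\Gamma$. By (5) and (6), this applies for large $k$ to both $\mathrm{SOL}(K,\zeta)$ and $\mathrm{SOL}(K,\gamma_n\zeta+q_n)$, where $n$ is the stage containing $t$. Both $\zeta$ and $\gamma_n\zeta+q_n$ are then orthogonal to $\operatorname{dir}\Gamma$. So are $q_n$ and its limit $q(t)$. ∎

### E. Proof of Theorem 4

Absorb $L_S$ into an additional state with costate $1$. Then $H=p\cdot(f+B\lambda)$ and $J=L_T(x(T))$. We will not use affinity in $u$.

Fix a process with a costate $p$, and consider processes whose initial states and controls differ from its own by $O(\varepsilon)$. Write $\delta x=x^\varepsilon-x$, and similarly for other variables. Let $\Lambda(t)=\int_0^t\lambda$.

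By Lemma 1, $\delta x=O(\varepsilon)$ and $\delta\lambda\to0$ in $L^2$. Moreover,

$$\delta\dot\eta=W(x)\,\delta\lambda+O(\varepsilon+|\delta u|).\tag{16}$$

Multiplying by $W(x)^{-1}$ and integrating by parts gives $\delta\Lambda=O(\varepsilon)$ uniformly.

Next,

$$p\cdot\delta\dot x-\nabla_xH\cdot\delta x=p\cdot\big(f(x,u^\varepsilon)-f(x,u)\big)+q\cdot\delta\lambda+O\big(\varepsilon(\varepsilon+|\delta u|+|\delta\lambda|)\big).$$

The first term on the right is nonnegative by (C3). The product rule and (3) therefore give

$$[p\cdot\delta x]_{t'}^{t''}\ge\int_{t'}^{t''}q\cdot\delta\lambda\,dr-\int_{[t',t'')}\delta\eta\cdot d\mu-o(\varepsilon).\tag{17}$$

At the final time,

$$\delta J=p(T)\cdot\delta x(T)-\mu(\{T\})\cdot\delta\eta(T)+O(\varepsilon^2).\tag{18}$$

**Local structure.** Fix $t$ and put

$$p^-=p(t),\qquad p^+=p(t)-\nabla F(x(t))^\top\mu(\{t\}).$$

These are the one-sided limits of $p$. Define

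$$q^\pm=B(x(t))^\top p^\pm,\qquad\alpha^\pm=\min_{v\in U}p^\pm\cdot f(x(t),v).$$

Let $A^\pm$ be the affine hull of the vertices $v$ of $K$ that satisfy $q^\pm\cdot v+\alpha^\pm=E$.

By (C2)–(C4), for a.e. $r$, each vertex $v$ of the smallest face containing $\lambda(r)$ satisfies

$$q(r)\cdot v+\min_Up(r)\cdot f(x(r),\cdot)=E.$$

There are finitely many vertices. Taking one-sided limits shows that

$$\lambda(r)\in A^-\text{ for a.e. }r<t\text{ near }t,\qquad\lambda(r)\in A^+\text{ for a.e. }r>t\text{ near }t.\tag{19}$$

Below, $I=[t',t'']$ is a small interval containing $t$. The symbol $o_I(1)$ denotes a quantity, independent of $\varepsilon$, that tends to zero as $I$ shrinks to $t$. At $0$ and $T$, the missing side is omitted.

**Lemma 6.** Suppose that, along a sequence $\varepsilon\downarrow0$, there are times $t_\varepsilon=t+O(\varepsilon)$, equal to $t$ if $t$ is an endpoint of $I$, such that the three quantities

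$$\Pi_{\mathcal D(t)}\eta^\varepsilon(t_\varepsilon),\qquad\int_{t'}^{t_\varepsilon}(q^-\cdot\lambda^\varepsilon+\alpha^--E)\,dr,\qquad\int_{t_\varepsilon}^{t''}(q^+\cdot\lambda^\varepsilon+\alpha^+-E)\,dr\tag{20}$$

are $o(\varepsilon)$. Then $[p\cdot\delta x]_{t'}^{t''}\ge-\varepsilon\,o_I(1)-o(\varepsilon)$ along this sequence.

*Proof.* Put $z=x^\varepsilon(t_\varepsilon)-x(t)=O(\varepsilon)$. We have

$$p^-\cdot(z-\delta x(t'))=\int_{t'}^{t_\varepsilon}p^-\cdot\dot x^\varepsilon\,dr-\int_{t'}^tp^-\cdot\dot x\,dr.$$

Replacing $x^\varepsilon$ by $x$ inside $f$ and $B$ costs $O(\varepsilon|I|)$.

For the terms in $B$, write $B(x(r))^\top p^-=q^-+\beta(r)$, where $\beta$ is Lipschitz and $\beta(t)=0$. By (19) and (20), $q^-$ contributes $(E-\alpha^-)(t_\varepsilon-t)+o(\varepsilon)$. The contribution of $\beta$ is $\int_{t'}^t\beta\cdot\delta\lambda+O(\varepsilon^2)$. Integration by parts bounds this integral by $O(\varepsilon|I|)$.

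For the terms in $f$, first consider $(t',\min(t,t_\varepsilon))$. There (C3) gives

$$p^-\cdot\big(f(x,u^\varepsilon)-f(x,u)\big)\ge-C|p-p^-||\delta u|,$$

which integrates to at least $-\varepsilon\,o_I(1)$. If $t_\varepsilon>t$, then $p^-\cdot f(x,u^\varepsilon)\ge\alpha^--o(1)$ on $(t,t_\varepsilon)$. If $t_\varepsilon<t$, then (C3) gives $p^-\cdot f(x,u)=\alpha^-+o(1)$ a.e. on $(t_\varepsilon,t)$. In either case the remaining piece contributes at least $\alpha^-(t_\varepsilon-t)-o(\varepsilon)$.

This proves the first inequality below, and the same argument on the right of $t$ proves the second:

$$p^-\cdot(z-\delta x(t'))\ge E(t_\varepsilon-t)-\varepsilon\,o_I(1)-o(\varepsilon),$$

$$p^+\cdot(\delta x(t'')-z)\ge-E(t_\varepsilon-t)-\varepsilon\,o_I(1)-o(\varepsilon).$$

By (C1) and (20),

$$(p^--p^+)\cdot z=\mu(\{t\})\cdot(\eta^\varepsilon(t_\varepsilon)-\eta(t))+O(\varepsilon^2)=o(\varepsilon).$$

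Add the two inequalities, so that the terms in $E$ cancel. Replacing $p^-,p^+$ by $p(t'),p(t'')$ costs $\varepsilon\,o_I(1)$. If $t''=t$, the first inequality alone suffices. ∎

**Proof of (a).** Surround each partition point $t$ by a small interval, and let $t_\varepsilon$ be the perturbed partition point. By (19), the faces of the adjacent modes lie in $A^-$ and $A^+$. All quantities in (20) vanish, so Lemma 6 applies.

On the remaining intervals, $\delta\lambda\in\mathcal D$ and $\delta\eta\perp\mathcal D$ for small $\varepsilon$. Both integrals in (17) vanish by (C1) and (C2). The measure term in (18) also vanishes. Summing and then shrinking the small intervals gives $\delta J\ge p(0)\cdot\delta x(0)-o(\varepsilon)\ge-o(\varepsilon)$. ∎

For (b), the next lemma supplies the times $t_\varepsilon$ without any knowledge of the switches.

**Lemma 7.** Let $g:\mathbb R^2\to\mathbb R^d$ be Lipschitz. For a.e. $\theta$, the following holds. For every $t$ with $g(t,\theta)=0$, there are $\tau\in\mathbb R$ and a sequence $\varepsilon\downarrow0$ along which $g(t+\tau\varepsilon,\theta+\varepsilon)=o(\varepsilon)$. One can take $\tau=0$ for all but countably many such $t$.

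*Proof.* If $\tau=0$ fails at a zero $(t,\theta)$, then $\liminf_{\varepsilon\downarrow0}|g(t,\theta+\varepsilon)|/\varepsilon>0$. Since $g$ is Lipschitz, for some integer $j$ it has no zero in the cone

$$\{(r,\theta'):\ j|r-t|\le\theta'-\theta,\ \ 0<\theta'-\theta<1/j\}.$$

Two such zeros with the same $j$, at distance less than $1/j$, satisfy $|\theta'-\theta|\le j|r-t|$. All these zeros therefore lie on countably many Lipschitz graphs $\theta=\psi(t)$.

For each graph, discard the values $\psi(t)$ in the following cases:

- $\psi'(t)$ vanishes or does not exist;
- the Lipschitz function $g(\cdot,\psi(\cdot))$ vanishes at $t$ without having derivative zero there.

The discarded values form a null set. Indeed, a Lipschitz function has derivative zero a.e. on its zero set, and $\psi$ maps both null sets and its critical set to null sets.

For a remaining $\theta$, the solutions of $\psi(t)=\theta$ are isolated, hence countable. At one that is a zero of $g$, take $\tau=1/\psi'(t)$. Then $\psi(t+\tau\varepsilon)=\theta+\varepsilon+o(\varepsilon)$, which gives the claim. ∎

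**Proof of (b).**

*Step 1: choice of $\theta$.* The functions $x,\eta,\Lambda$ are Lipschitz in $(t,\theta)$. Let $\mathcal Q=[0,T]\cap T\mathbb Q$. Consider the countable family of functions

$$\Pi_{\operatorname{dir}\Gamma}\,\eta(t,\theta),\qquad\Pi_{(\operatorname{dir}A)^\perp}\int_{t_1}^t(\lambda(r,\theta)-v_A)\,dr.\tag{21}$$

Here $\Gamma$ is a face, $A$ is the affine hull of a nonempty set of vertices, $v_A$ is a fixed point of $A$, and $t_1\in\mathcal Q$. Extend them to Lipschitz functions on the plane. Almost every $\theta\in(0,1)$ has the following properties:

1. The conclusion of Lemma 7 holds for every finite tuple of functions (21).
2. For each $t\in\mathcal Q$, $y(t)=\partial_\theta x(t,\theta)$ exists, and every function (21) that vanishes at $(t,\theta)$ has zero $\theta$-derivative there.
3. For each $t\in\mathcal Q$, the limit $m(t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\int_0^t|u^{\theta+\varepsilon}-u^\theta|\,dr$ exists.

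Property 3 holds because a Lipschitz curve in a metric space has a metric derivative a.e. [21, Thm. 1.1.2]. The function $m$ is bounded and nondecreasing.

Fix such a $\theta$ and any costate, and use $\theta+\varepsilon$ as the perturbed process. Put $w=p\cdot y$ on $\mathcal Q$. By (18), (C1) and property 2, $dJ/d\theta=w(T)$. It suffices to prove $w(T)\ge w(0)$, since reversing the curve gives the opposite inequality. From now on, $I$ has endpoints in $\mathcal Q$.

*Step 2: an estimate at every time.* Given $t$, select the functions (21) with $\Gamma=G(t)$ and with $A=A^\pm$, taking $t_1$ close to $t$ on the corresponding side. All three vanish at $(t,\theta)$. By (19), the last two also vanish at $(t',\theta)$ and $(t'',\theta)$, respectively.

Properties 1 and 2 now give the hypothesis of Lemma 6 with $t_\varepsilon=t+\tau\varepsilon$. When $t\in\mathcal Q$, we take $\tau=0$ by property 2. Hence

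$$w(t'')-w(t')\ge-o_I(1).\tag{22}$$

*Step 3: a stronger estimate outside a countable set.* Exclude the points of $\mathcal Q$, the atoms of $\mu$, the jumps of $m$, and the countably many times at which Step 2 needs $\tau\ne0$. Fix a remaining $t$ and write $\mathcal D=\mathcal D(t)$.

For small $I$ and $\varepsilon$, both $\lambda$ and $\lambda^\varepsilon$ lie in $G(t)$ on $I$, so $\delta\lambda\in\mathcal D$. Put $\chi=\Pi_{\mathcal D}\delta\eta$ and $W_{\mathcal D}=\Pi_{\mathcal D}W(x)|_{\mathcal D}$. By (1), $\chi\cdot\delta\lambda\le0$. Thus (16) gives

$$\frac d{dr}\big(\chi\cdot W_{\mathcal D}^{-1}\chi\big)\le C|\chi|(\varepsilon+|\delta u|).$$

Consequently, for $r_1\le r_2$ in $I$,

$$|\chi(r_2)|\le C\Big(|\chi(r_1)|+\varepsilon|I|+\int_I|\delta u|\Big)\le C|\chi(r_1)|+\varepsilon\,o_I(1)+o(\varepsilon).\tag{23}$$

For $r\in\mathcal Q$, let $Y(r)=|\Pi_{\mathcal D}\nabla F(x(r))y(r)|=\lim|\chi(r)|/\varepsilon$. Since $\tau=0$, we have $\chi(t)=o(\varepsilon)$ along the sequence of Step 2. By (23), $Y(r)\to0$ as $r\downarrow t$.

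For a fixed $\mathcal D$, only countably many times have right limit zero and left upper limit greater than $1/j$ for $Y$. Indeed, each has a right neighborhood containing no other such time. There are finitely many $\mathcal D$, so we may exclude all these times, for all $j$.

Then also $Y(r)\to0$ as $r\uparrow t$. Taking $r_1=t'$ in (23) gives

$$\sup_I|\chi|\le\varepsilon\,o_I(1)+o(\varepsilon).$$

Integrate (16) over $[r_1,r_2]$, and freeze $W$ at $x(t)$ by integration by parts:

$$\chi(r_2)-\chi(r_1)=W_{\mathcal D}(t)\big(\delta\Lambda(r_2)-\delta\Lambda(r_1)\big)+O\Big(\varepsilon|I|+\int_I|\delta u|\Big).$$

So the oscillation of $\delta\Lambda$ on $I$ is also at most $\varepsilon\,o_I(1)+o(\varepsilon)$.

We now estimate (17). By (C1), its measure term is at most $|\mu|(I)\sup_I|\chi|$ in absolute value. Split the other term as

$$q(t)\cdot\int_I\delta\lambda\,dr+\int_I(q-q(t))\cdot\delta\lambda\,dr.$$

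The first part is $o(\varepsilon)$ by (19) and (20), because $q^\pm=q(t)$ and $t_\varepsilon=t$. By integration by parts, the second is bounded by a constant times the variation of $q$ on $I$ times the oscillation of $\delta\Lambda$. That variation is at most $C(|I|+|\mu|(I))$. Dividing by $\varepsilon$ and passing to the limit along the sequence gives

$$w(t'')-w(t')\ge-o_I(1)\,\big(|I|+|\mu|(I)\big).\tag{24}$$

*Step 4: summation.* Enumerate the excluded times and fix $\epsilon>0$. By (22) and (24), each $t$ has a neighborhood $O_t$ such that, whenever $t\in I\subset O_t$,

$$w(t'')-w(t')\ge\begin{cases}-\epsilon2^{-j}&\text{if }t\text{ is the }j\text{-th excluded time},\\-\epsilon(|I|+|\mu|(I))&\text{otherwise.}\end{cases}$$

There is a finite partition of $[0,T]$ into dyadic intervals $I$, each containing a point $t$ with $I\subset O_t$. Otherwise, bisection would produce nested intervals without such a partition that shrink to some $t$, and they would eventually lie in $O_t$. Each time belongs to at most two intervals of the partition. Hence

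$$w(T)-w(0)\ge-\epsilon\big(2+T+2|\mu|([0,T])\big).$$

Letting $\epsilon\to0$ completes the proof. ∎
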